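# Group-Averaging Can Be Nearly Optimal: Lower Bounds for Equivariant Networks on Barron Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over a finite group $G$ makes it invariant and multiplies its number of hidden units by $|G|$. Lawrence (2022) showed that this factor can often be avoided for Barron functions. We show that, in the worst case over groups and input distributions, almost all of it is necessary at every depth. Our bounds cover networks with equivariant layers and arbitrary pointwise activations. They also cover all exactly invariant networks with cosine, logistic or tanh activations, with or without weight sharing.

For each $\delta>0$, we give abelian permutation groups of order exponential in the dimension, with a discrete input distribution and an invariant Barron function that a *single* unconstrained neuron fits exactly. The invariant networks above need $|G|^{1-\delta}$ units merely to halve the trivial error. For groups acting by swaps within $n$ pairs of coordinates, with $n^8\le |G|\le 2^{cn}$ for a small constant $c$, we determine the worst-case size up to constant factors: it is $|G|^{1-\Theta(1/\ell)}$, where $\ell=\log_2(n/\log_2|G|)$. For Lebesgue measure on a suitable invariant open set, we obtain the lower bound $|G|^{1/2-\delta}$ with nonabelian groups.

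**Keywords:** Invariance, group-averaging, Barron functions, lower bounds, symmetric circuits

## 1. Introduction

An invariant architecture has fewer free parameters than an unconstrained one, but it may have many more neurons. This matters most for functions that small unconstrained networks already approximate well, such as those of Barron (1993). Group-averaging (Yarotsky, 2018) turns Barron's network into an invariant one that is $|G|$ times larger. Lawrence (2022) reduced this overhead for permutation groups under Lebesgue measure on the cube, and removed it for $SO(n)$ with a new nonlinearity.

Later results also suggest that symmetry is cheap. Yang and Zhu (2025) showed that averaging can improve the constant in Barron's rate. Siegel et al. (2026) matched unconstrained Hölder rates with several invariant architectures. Bhattacharyya (2026) proved small parameter overheads for set functions and for Weisfeiler–Leman-invariant graph functions.

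Known lower bounds leave much room. Some concern one architecture, such as tensor networks (Maron et al., 2019) or DeepSets (Zweig and Bruna, 2022). Tahmasebi and Weber (2025) showed that exact symmetrization by black-box averaging needs all $|G|$ terms, but this does not constrain a network designed for its target. The exponential bounds for symmetric circuits (Dawar and Wilsenach, 2020) and equivariant semidefinite lifts (Fawzi et al., 2015) concern groups of factorial order, so they amount to only $|G|^{o(1)}$. We therefore ask: *if depth is free, how much of the factor $|G|$ can an invariant version of Barron's Theorem save?*

**Our Contributions** For the admissible networks defined below, it can save very little in the worst case.

- Theorem 2 gives a gap of $1$ versus $|G|^{1-o(1)}$ units, for abelian groups and a discrete distribution.
- Theorem 5 shows that the $o(1)$ has the correct order for groups of swaps.
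- Theorem 7 gives an explicit example, in which sign changes act on tensors.
- Theorem 8 gives the lower bound $|G|^{1/2-\delta}$ for Lebesgue measure on an invariant open set.

**Preliminaries and Notation** A *network of size $H$* on $\mathbb R^d$ has pre-activations $y_1,\dots,y_H$ and Borel activations $\sigma_1,\dots,\sigma_H$. Each $y_j$ is an affine function of the input $x$ and of the units $\sigma_i(y_i)$ with $i<j$. The output $h$ is an affine function of $x$ and of all units. Depth, weights and skip connections are unrestricted.

Two nonconstant functions are *parallel* if $y'=\alpha y+\beta$ for constants $\alpha,\beta$. Let $\mathcal E$ be the space of real functions $P/Q$, where $P$ and $Q$ are finite sums $\sum c_\lambda e^{\lambda t}$ with $c_\lambda,\lambda\in\mathbb C$, and $Q$ has no real zero. It contains the cosine, the logistic sigmoid and tanh.

Let a finite group $G$ act orthogonally on $\mathbb R^d$. A network is *admissible* if its output is $G$-invariant on $\mathbb R^d$ and it has at least one of two types.

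- **Type E (equivariant layers).** For every $g\in G$ and every nonconstant $y_j$, the function $y_j\circ g$ is parallel to some $y_i$. The activations are arbitrary.
- **Type R (rational in exponentials).** Every activation lies in $\mathcal E$. The weights are otherwise arbitrary.

Type E includes group-averaged networks, as well as group-convolutional and tensor networks with pointwise activations and linear pooling. For Type R, invariance on the cube implies invariance everywhere, by analyticity.

For a real periodic function $f(x)=\sum_{w\in\mathbb Z^d}\hat f(w)e^{2\pi i\langle w,x\rangle}$, put $\mathcal N=\sum_w|\hat f(w)|$ and $C_f=\sum_w\|w\|\,|\hat f(w)|$. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$.

**The Averaging Baseline** Sampling $k$ frequencies with probabilities $|\hat f(w)|/\mathcal N$, and then applying Jensen's inequality, gives the following standard bound.

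**Theorem 1 (Barron (1993); cf. Lawrence (2022), Theorem 16)** *If $\mathcal N<\infty$ and $\mu$ is a probability measure on $\mathbb R^d$, then some two-layer cosine network $\phi$ with $k$ units has $\|f-\phi\|_\mu^2\le\mathcal N^2/k$. If $f$ and $\mu$ are $G$-invariant, the group average of $\phi$ has at most $k|G|$ units and satisfies the same bound.*

## 2. Abelian Groups

Arrange $d=2n$ coordinates in pairs $(x_{i,0},x_{i,1})$. Let $B\cong\mathbb F_2^n$ be generated by the $n$ swaps within pairs. A *swap group* is a subgroup $G\le B\le S_{2n}$. In Theorems 2 and 5, the integers $m$ and $n$ satisfy
$$8\log_2 n\le m\le 2^{-42}n,\qquad\text{and we put}\quad \ell=\log_2(n/m).\tag{1}$$
We have not optimized the constants.

**Theorem 2** *Assume (1). There are a swap group $G$ of order $2^m$, a $G$-invariant probability measure $\mu$ on $\{0,\frac12\}^{2n}$, and a vector $w\in\{0,1\}^{2n}$ such that*
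$$f(x)=\frac1{|G|}\sum_{g\in G}\cos(2\pi\langle w,gx\rangle)\tag{2}$$
*has the following properties.*

1. *$\mathcal N=1$, $C_f=\sqrt n$ and $\|f\|_\mu=1$.*
2. *On the support of $\mu$, $f$ equals the single neuron $\cos(2\pi\langle w,x\rangle)$.*
3. *Every admissible network $h$ of size $H$ satisfies*
$$\|f-h\|_\mu^2\ \ge\ 1-\frac{10H}{|G|^{1-7/\ell}}.$$

Taking $m/n$ to be a small constant gives the size bound $|G|^{1-\delta}$ for groups of exponential order. Taking $m=o(n)$ gives $|G|^{1-o(1)}$. Taking $m=O(\log n)$ gives $\Omega(|G|)$, in which case the average (2) is optimal up to a constant factor.

The proof is in Appendices A.1–A.3. An input has unequal entries only on a random set $S$ of pairs, and $f$ is the parity of the orientations of those pairs. To correlate with this parity, a network must at some point represent the parity of a subset $T$ containing between one and two thirds of $S$. That partial parity transforms by a character of $G$. An admissible network carries at most $2H$ characters, while we arrange for the character of each $T$ to be nearly uniform among all $|G|$ of them.

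Parity obstructions to symmetric computation go back to Cai et al. (1992), and the passage through a medium-sized subset follows width arguments in proof complexity (Ben-Sasson and Wigderson, 2001). We reduce Type R to Type E by the principle that identifiable equivariant networks are layerwise equivariant (Agrawal and Ostrowski, 2022; Shahverdi et al., 2026). Identifiability is known for tanh (Fefferman, 1994; Vlačić and Bölcskei, 2021). We include a short proof of the version we need, which also allows cosines and mixed activations.

**Remark 3 (Comparison to orbit sampling)** *The Fourier support of (2) consists of two orbits of the same size $M=|G|$, which is the most favorable case of Theorem 2 in Lawrence (2022). Her construction spends $M$ units on its first sampled orbit. For general input distributions, our theorem shows that this initial cost cannot be brought below $M^{1-o(1)}$ by any admissible network, even at constant error.*

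**Remark 4 (Comparison to symmetric circuits)** *On $\{0,\frac12\}^{2n}$, the condition $f=1$ is a conjunction of $m+1$ parity checks (Appendix A.3), so it has polynomial-size Boolean circuits. A $G$-symmetric circuit of AND, OR, NOT and threshold gates is a Type E network, so it needs $|G|^{1-7/\ell}/10$ gates. Thus the gap between invariant and unrestricted circuit size, which Rossman (2018) asks about, can be nearly the full factor $|G|$.*

*The same observation shows that some admissibility hypothesis is necessary. Rounding each coordinate and running the unrestricted circuit gives a small, exactly invariant network with step activations and zero error.*

The loss of order $1/\ell$ in the exponent is real, since every swap group admits a saving of that order.

**Theorem 5** *Assume (1). Let $G$ be any swap group of order $2^m$, let $f$ be $G$-invariant with $\mathcal N<\infty$, and let $\mu$ be any probability measure on $\mathbb R^{2n}$. For every $k\ge1$, there is an admissible network $h$ with tanh and cosine activations, of size $O(k|G|^{1-1/(2\ell)})$, such that $\|f-h\|_\mu^2\le4\mathcal N^2/k$.*

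The construction (Appendix A.4) approximately canonicalizes the input under a subgroup, in the spirit of Kaba et al. (2023), and averages over the cosets. All cosets share the canonicalizing units.

**Remark 6** *For $\mathcal N\le1$ and squared error $\frac12$, the worst-case admissible size over swap groups, targets and distributions therefore lies between $\frac1{20}|G|^{1-7/\ell}$ and $O(|G|^{1-1/(2\ell)})$.*

The group in Theorem 2 is random, but a familiar symmetry behaves similarly. Changing the signs of $m$ basis vectors acts on tensors of order $p$ by
$$X_{a_1\dots a_p}\mapsto\epsilon_{a_1}\cdots\epsilon_{a_p}X_{a_1\dots a_p},\qquad\epsilon\in\{\pm1\}^m.$$

**Theorem 7** *Let $0<\delta<\frac12$, let $p\ge\frac3{2\delta}\ln\frac3\delta$ be even, and let $m\ge4/\delta$. Let $\{\pm1\}^m$ act on lists of $\lceil\delta m\rceil$ tensors of order $p$. There are a finitely supported invariant probability measure $\mu$ and a cosine neuron that agrees with its group average $f$ on the support of $\mu$, such that $\|f\|_\mu=1$ and every admissible network $h$ of size $H$ has*
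$$\|f-h\|_\mu^2\ge1-16H\,2^{-(1-2\delta)m}.$$

## 3. Nonabelian Groups and Lebesgue Measure

Theorem 2 relies on ties $x_{i,0}=x_{i,1}$. If ties have probability zero, the construction of Theorem 5 needs only $k+O(n^2)$ units (Appendix A.4). One might hope that distributions with a density are always this benign. They are not, even in the setting of Theorem 16 of Lawrence (2022), where the error is integrated over an invariant domain.

**Theorem 8** *Let $r\ge3$ and $n\ge4$ be integers, and put $d=2^{3r+7}n$. There are a group $G\le S_d$ with $|G|\ge2^{rn}$, a function $f$ of the form (2) with $\mathcal N=1$ and $C_f=\sqrt{d/2}$, and a nonempty $G$-invariant open set $\mathcal X\subseteq(0,1)^d$ with the following property. Every admissible network $h$ of size at most $|G|^{1/2-1/r}$ satisfies*
$$\frac1{\operatorname{vol}\mathcal X}\int_{\mathcal X}|f(x)-h(x)|^2\,dx\ge0.9 .$$
*Moreover, $f$ is itself an admissible two-layer network of size at most $|G|^{1/2+1/r}$.*

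By Theorem 1, ten unconstrained units reach error $0.1$ on the same domain. The proof (Appendix A.5) uses the groups underlying the quantum codes of Calderbank and Shor (1996) and Steane (1996). Here a single medium-sized partial parity is already expensive, because it forces the stabilizer of a unit to be isotropic for an alternating form of large rank.

## 4. Conclusion

Barron's Theorem holds for every input distribution. An equally general version for admissible networks and all permutation groups must pay $|G|^{1-o(1)}$, whatever the depth. Within this class of networks, larger savings must therefore come from assumptions on the group, the distribution or the target.

Two questions remain. We do not know the worst-case exponent of $|G|$ for exponentially large permutation groups when the distribution has a density; our results place it between $\frac12$ and $1$. For swap groups, we do not know the sharp constant in front of $1/\ell$.

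## Appendix A. Proofs

### A.1. Structure of admissible networks

We use the following published result.

**Theorem 9 (Ax (1971), Theorem 3)** *Let $\eta_1,\dots,\eta_\nu$ be complex-valued analytic functions on $\mathbb R^d$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(\eta_1,\dots,\eta_\nu,e^{\eta_1},\dots,e^{\eta_\nu})$ has transcendence degree at least $\nu+\operatorname{rank}(\partial\eta_i/\partial x_j)$ over $\mathbb C$.*

Let $\mathcal F$ be the space of outputs of networks with activations in $\mathcal E$.

**Lemma 10** *Let $y_1,\dots,y_r\in\mathcal F$ be nonconstant and pairwise non-parallel, and let $\psi_j\in\mathcal E$. If $\sum_j\psi_j(y_j(x))$ equals an affine function $A(x)$, then every $\psi_j$ is constant.*

**Proof** Take one network with activations in $\mathcal E$ that contains all the $\psi_j(y_j)$ as units. Choose a basis $1,z_1,\dots,z_D$ for the real span of the constants, the coordinates and the pre-activations, with $z_i=x_i$ for $i\le d$. Every unit is then a quotient of linear combinations of functions $e^{\lambda\cdot z}$ with $\lambda\in\mathbb C^D$.

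Let $L\subset\mathbb C^D$ be the additive group generated by these finitely many $\lambda$ and the first $d$ standard basis vectors. Choose a $\mathbb Z$-basis $\lambda_1,\dots,\lambda_\nu$ of $L$, and put $\eta_i=\lambda_i\cdot z$. The $\eta_i$ are $\mathbb Q$-independent modulo constants. Their Jacobian has rank $d$, because each coordinate is an integer combination of them.

The field $\mathbb C(x_1,\dots,x_d,e^{\eta_1},\dots,e^{\eta_\nu})$ contains every unit, hence every pre-activation, hence every $\eta_i$. By Theorem 9, its $d+\nu$ generators are algebraically independent. In particular, the functions $e^{\lambda\cdot z}$ with $\lambda\in L$ are linearly independent over $\mathbb C[x]$.

Write $y_j=a_j\cdot z+b_j$. The real vectors $a_j$ are nonzero and pairwise non-proportional. Clear denominators in the assumed identity. By the independence just proved, the coefficient of each $e^{\lambda\cdot z}$ vanishes, so the identity survives when $z$ is replaced by a free variable:
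$$\sum_j\psi_j(a_j\cdot\zeta+b_j)=A(x)\qquad\text{for all }\zeta\in\mathbb R^D,\ x\in\mathbb R^d .$$

We finish with the classical differentiation argument for ridge functions. Fix $j$. For each $i\ne j$, differentiate in $\zeta$ along a vector orthogonal to $a_i$ but not to $a_j$. Then differentiate along $a_j$. This gives $\psi_j^{(r)}=0$, so $\psi_j$ is a polynomial. A polynomial in $\mathcal E$ is constant, since the functions $t^ke^{\lambda t}$ are linearly independent. ∎

For a function $y$, let $G_y=\{g\in G:y\circ g=y\}$.

**Lemma 11** *Let $h$ be computed by an admissible network of size $H$. There is an ordered list $\mathcal Y$ of at most $H$ nonconstant, pairwise non-parallel functions such that:*

*(a) each member is an affine function plus a sum of univariate functions of earlier members, and $h$ is an affine function plus a sum of univariate functions of members;*

*(b) $G$ permutes the parallel classes of the members;*

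*(c) for $y\in\mathcal Y$, the index $[G:G_y]$ is at most twice the size of the orbit of the class of $y$.*

**Proof** For Type E, keep the earliest nonconstant pre-activation of each parallel class. Then (a) and (b) hold by definition.

For Type R, note that $\mathcal E$ is a vector space closed under affine changes of variable. By merging parallel units, any $u\in\mathcal F$ can be written as an affine function plus $\sum_j\psi_j(y_j)$, with nonconstant $\psi_j\in\mathcal E$ and nonconstant, pairwise non-parallel $y_j\in\mathcal F$. Applying Lemma 10 to the difference of two such expressions shows that the set $\operatorname{ch}(u)$ of classes of the $y_j$ depends only on $u$. Consequently, parallel functions have the same set, and $\operatorname{ch}(u\circ g)=\operatorname{ch}(u)\circ g$.

If $u$ is a pre-activation or the output of our network, then $\operatorname{ch}(u)$ consists of classes of earlier pre-activations. Take all classes reachable from $h$ by iterating $\operatorname{ch}$, and represent each by its earliest pre-activation. This list satisfies (a). It satisfies (b) because $h\circ g=h$.

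For (c), the stabilizer of the class of $y$ acts by maps $y\mapsto\alpha y+\beta$, with kernel $G_y$. A finite group of affine maps of $\mathbb R$ has order at most two. ∎

### A.2. A parity lemma

Suppose that $\mathbb R^d=V_1\oplus\dots\oplus V_n$, and that $B=\mathbb F_2^n$ acts faithfully and linearly, with its $i$th generator acting only on $V_i$. Identify subsets of $[n]$ with vectors in $\mathbb F_2^n$, and put $\chi_T(b)=(-1)^{|T\cap b|}$. For $h$ and $\mathcal Y$ as in Lemma 11, define the subspaces
$$W_y=\{T\subseteq[n]:\chi_T=1\text{ on }G_y\cap B\},\qquad y\in\mathcal Y.$$
Call $T\subseteq S$ *balanced* if $|S|/3\le|T|\le2|S|/3$.

**Lemma 12** *Let $S\subseteq[n]$ with $|S|\ge4$, and let $x$ be fixed by the generators outside $S$. If no $W_y$ contains a balanced subset of $S$, then $\mathbb E_{b\in B}[h(bx)\chi_S(b)]=0$.*

**Proof** Define the *spectrum* of a function $u$ as the set of $T$ with $\mathbb E_b[u(bx)\chi_T(b)]\ne0$. It consists of subsets of $S$. Call $T\subseteq S$ *light* if $|T|<|S|/3$. The spectrum of an affine function contains only sets of size at most one, and these are light.

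Let $L_y$ be the set of light members of $W_y$. The sum of two of them lies in $W_y$ and has size less than $2|S|/3$. It is not balanced, so it is light. Thus $L_y$ is a subspace.

Suppose that $y\in\mathcal Y$ has only light sets in its spectrum. Since $y$ is invariant under $G_y\cap B$, its spectrum also lies in $W_y$, and hence in $L_y$. Therefore $b\mapsto y(bx)$ is constant on cosets of $L_y^\perp$. The same holds for $b\mapsto\psi(y(bx))$, for any $\psi$, so the spectrum of $\psi(y)$ lies in $L_y$.

By Lemma 11(a) and induction, the spectra of all members of $\mathcal Y$ and of $h$ contain only light sets. The set $S$ is not light. ∎

### A.3. Proofs of Theorems 2 and 7

Given $v_1,\dots,v_n\in\mathbb F_2^m$, put $v_T=\sum_{i\in T}v_i$ and
$$G=\{(\langle v_i,t\rangle)_{i\le n}:t\in\mathbb F_2^m\}\le B.$$
Then $\chi_T$ is trivial on $G$ exactly when $v_T=0$.

Fix disjoint blocks $I_1,\dots,I_s\subseteq[n]$ with $s\ge4$. Draw $i_j\in I_j$ independently and uniformly, and put $Z_J=\sum_{j\in J}v_{i_j}$. With $\beta_j(t)=\mathbb E_{i\in I_j}(-1)^{\langle v_i,t\rangle}$, Fourier inversion gives
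$$\Pr[Z_J=\lambda]=2^{-m}\sum_{t\in\mathbb F_2^m}(-1)^{\langle\lambda,t\rangle}\prod_{j\in J}\beta_j(t).\tag{3}$$

**Lemma 13** *Suppose that $\Pr[Z_J=\lambda]\le\kappa2^{-m}$ for all $\lambda$ and all $|J|\ge s/3$, and that $\Pr[Z_{[s]}=0]\ge\kappa'2^{-m}>0$. Let $S=\{i_1,\dots,i_s\}$ be drawn conditionally on $v_S=0$. Let $x^S$ be fixed by the generators outside $S$, and let $b\in B$ be uniform. Then every admissible network of size $H$ satisfies*
$$\mathbb E_{S,b}\big(h(bx^S)-\chi_S(b)\big)^2\ge1-\frac{2\kappa^2}{\kappa'}\,H\,2^{s-m}.$$

**Proof** Let $U_y=\{v_T:T\in W_y\}$. We have $W_y=G_y^\perp$, and the map $T\mapsto v_T$ has kernel $G^\perp\subseteq W_y$. Hence $|U_y|=[G:G_y]$. Since $G$ is abelian, $G_y$ and $U_y$ depend only on the orbit of the class of $y$. Summing Lemma 11(c) over orbits shows that $\Lambda=\bigcup_yU_y$ has at most $2H$ elements.

Call $S$ *covered* if $v_T\in\Lambda$ for some balanced $T\subseteq S$. For a balanced $J\subseteq[s]$ and any $\lambda$, independence gives
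$$\Pr[Z_J=\lambda\mid Z_{[s]}=0]=\frac{\Pr[Z_J=\lambda]\,\Pr[Z_{[s]\setminus J}=\lambda]}{\Pr[Z_{[s]}=0]}\le\frac{\kappa^2}{\kappa'}2^{-m}.$$
By a union bound over $J$ and $\lambda\in\Lambda$, the set $S$ is covered with probability at most $2H\,2^{s-m}\kappa^2/\kappa'$. If $S$ is not covered, Lemma 12 gives
$$\mathbb E_b\big(h(bx^S)-\chi_S(b)\big)^2=\mathbb E_b\,h(bx^S)^2+1\ge1.\qquad∎$$

**Proof of Theorem 2** By (1), $42\le\ell\le m$. Put $s=\lceil7(m+4)/\ell\rceil$ and $q=\lfloor n/s\rfloor$. Then
$$7\le s\le 7m/\ell+2\le m/2,\qquad q\ge n/m=2^\ell.$$
Take $s$ blocks of size $q$. As in the construction of random Cayley expanders (Alon and Roichman, 1994), choose the $v_i$ independently and uniformly. For $t\ne0$, the variables $\beta_j(t)$ are independent over $j$, and $\mathbb E|\beta_j(t)|\le q^{-1/2}$. Using $\ell/6-1\ge\ell/7$, we get
$$\mathbb E\sum_{|J|\ge s/3}\ \sum_{t\ne0}\ \prod_{j\in J}|\beta_j(t)|\le2^{s+m}q^{-s/6}\le2^{m-s\ell/7}\le\tfrac1{16}.$$
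Fix a choice for which this sum is at most $\frac1{16}$. No $t\ne0$ is orthogonal to every $v_i$, since it would contribute $1$ to the sum. Hence $|G|=2^m$. By (3), Lemma 13 applies with $\kappa=\frac{17}{16}$ and $\kappa'=\frac{15}{16}$.

Let $w$ equal $(1,0)$ on every pair. The Fourier coefficients of $f$ are nonnegative, sum to one, and are supported on $\pm Gw$. Thus $\mathcal N=1$ and $C_f=\sqrt n$.

For $x\in\{0,\frac12\}^{2n}$, let $S(x)$ be the set of pairs with unequal entries. Swapping such a pair negates $\cos(2\pi\langle w,x\rangle)$, and swapping any other pair fixes $x$. Therefore
$$f(x)=\cos(2\pi\langle w,x\rangle)\cdot\mathbb 1[v_{S(x)}=0].\tag{4}$$
This is also the description used in Remark 4.

Let $x^S$ equal $(0,\frac12)$ on the pairs in $S$ and $(0,0)$ on the others. Let $\mu$ be the law of $bx^S$ in Lemma 13. It is $B$-invariant, and hence $G$-invariant. By (4),
$$f(bx^S)=\cos(2\pi\langle w,bx^S\rangle)=\chi_S(b),$$
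which proves properties 1 and 2. Property 3 follows from Lemma 13, because $2\kappa^2/\kappa'<2.5$ and $2^s\le4|G|^{7/\ell}$. ∎

**Proof of Theorem 7** Let the $V_i$ be the coordinate lines, with $B$ acting by sign changes. Let $s=\lceil\delta m\rceil\ge4$, and let $I_j$ index the entries of the $j$th tensor. The entry $(a_1,\dots,a_p)$ has $v_i=e_{a_1}+\dots+e_{a_p}$, so
$$\beta_j(t)=(1-2|t|/m)^p\ge0.$$
By (3), we may take $\kappa'=1$.

For $|t|\le m/2$ we have $\beta_j(t)\le e^{-2p|t|/m}$, and $\beta_j$ is unchanged when $t$ is complemented. So for $|J|\ge s/3$,
$$\sum_t\prod_{j\in J}\beta_j(t)\le2\big(1+e^{-2ps/(3m)}\big)^m\le2(1+\delta/3)^m\le2\cdot2^{\delta m/2}=:\kappa.$$

Let $x^S$ be the indicator vector of $S$, and let $\mu$ be the law of $bx^S$. The neuron $\cos\big(\frac\pi2(s-\sum_ix_i)\big)$ takes the value $\chi_S(b)$ at $bx^S$. So does its group average, since $v_S=0$. Lemma 13 and the bound $2^s\le2\cdot2^{\delta m}$ complete the proof. ∎

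### A.4. Proof of Theorem 5

We may assume $\mathcal N>0$. Put $c=m/(2\ell)$, and choose $K\le G$ of order $2^{\lfloor c\rfloor}$. Let $\xi_i=(x_{i,0}-x_{i,1})/2$ and $\epsilon_i=\operatorname{sgn}\xi_i\in\{0,\pm1\}$. The group $K$ fixes the mean of each pair and multiplies $\xi_i$ by a character $\gamma_i$.

**A canonical form for $K$** Call $I\subseteq[n]$ *independent* if the $\gamma_j$ with $j\in I$ are independent in the dual of $K$. Such a set has at most $c$ elements. If $\gamma_i$ lies in their span, define $T(i,I)\subseteq I$ by $\gamma_i=\prod_{j\in T(i,I)}\gamma_j$. Let $F(I)$ be the set of $l\notin I$ for which $\gamma_l$ is outside the span of $\{\gamma_j:j\in I,\ j<l\}$.

Scan $\{i:\xi_i\ne0\}$ in increasing order, and greedily select an independent set $I(x)$. Then $I(x)=I$ exactly when $\xi_j\ne0$ for all $j\in I$ and $\xi_l=0$ for all $l\in F(I)$. Define
$$\xi_i'=\sum_I\ \xi_i\prod_{j\in T(i,I)}\epsilon_j\ \prod_{j\in I}\epsilon_j^2\prod_{l\in F(I)}(1-\epsilon_l^2),\tag{5}$$
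where the sum runs over the independent sets whose span contains $\gamma_i$. Let $\pi(x)$ have the same pair means as $x$, and half-differences $\xi'_i$.

Only $I=I(x)$ can contribute to (5). By independence, some $a\in K$ has $\gamma_j(a)=\epsilon_j$ for all $j\in I(x)$. Then $\xi'_i=\gamma_i(a)\xi_i$ for every $i$, so $\pi(x)=ax$.

**An exactly invariant implementation** In (5), replace $\epsilon_j$ by $\tanh(R\xi_j)$. Replace each product $uu'$ by the pair of cosine units
$$\frac{\cos(\eta(u-u'))-\cos(\eta(u+u'))}{2\eta^2}=\frac{\sin(\eta u)\sin(\eta u')}{\eta^2}.$$
Call the resulting map $\tilde\pi$. It uses $O(n^2)\sum_{j\le c}\binom nj$ units.

Both replacements are odd in each argument. Hence the summand indexed by $(i,I)$ still transforms under $B$ by exactly the character $\chi_{\{i\}}\chi_{T(i,I)}$, which is trivial on $K$. It follows that $\tilde\pi$ is exactly $K$-invariant. It also follows that, for every $g\in G$, the map $x\mapsto\tilde\pi(gx)$ is an affine function of $x$ and of the *same* units, since each summand at most changes sign.

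As $\eta\to0$ and then $R\to\infty$, we have $\tilde\pi\to\pi$ pointwise. Since $f$ is bounded, continuous and invariant, dominated convergence lets us fix $R$ and $\eta$ such that
$$\mathbb E_{g\in G}\|f\circ\tilde\pi\circ g-f\|_\mu^2\le\mathcal N^2/k.$$

**Averaging over cosets** Let $\mu'$ be the law of $\tilde\pi(gx)$, for uniform $g\in G$ and $x\sim\mu$. Theorem 1 gives a network $\phi$ with $k$ units and $\|f-\phi\|_{\mu'}^2\le\mathcal N^2/k$. Put
$$h(x)=\mathbb E_{g\in G}\,\phi(\tilde\pi(gx)).$$
This function is $G$-invariant. Jensen's inequality and the triangle inequality give $\|f-h\|_\mu^2\le4\mathcal N^2/k$.

The average has at most $[G:K]\le2|G|^{1-1/(2\ell)}$ distinct terms, each costing $k$ further units. Since $\ell\ge42$,
$$\log_2\sum_{j\le c}\binom nj\le c\log_2\frac{en}{c}=c\,\big(\ell+\log_2(2e\ell)\big)\le\frac{5m}8 .$$
By (1), $n^2\le|G|^{1/4}$, so $\tilde\pi$ costs $O(|G|^{7/8})$ units. The total is $O(k|G|^{1-1/(2\ell)})$. ∎

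If ties have probability zero, then $I(x)$ is almost surely constant. We may then take $K=G$ and keep only that term of (5), for a total of $k+O(n^2)$ units.

### A.5. Proof of Theorem 8

Put $m=rn$ and $p=3r+6$. View vectors in $(\mathbb F_2^p)^n$ as having $n$ blocks. Write $a_T$ for the vector $a$ with its blocks outside $T$ set to zero.

**Two orthogonal codes** Take a uniformly random linear map $\mathbb F_2^m\to(\mathbb F_2^p)^n$. The probability that the image of some nonzero vector vanishes on at least $n/3$ blocks is at most $2^{n+m-pn/3}=2^{-n}$. So there is a subspace $C$ of dimension $m$ in which no nonzero vector does so.

If $T\subseteq[n]$ is balanced and $0\ne a\in C$, then $a_T$ is nonzero and vanishes on at least $n/3$ blocks. Hence $a_T\notin C$.

Let $C'$ be spanned by $m$ independent uniform vectors of $C^\perp$. For each pair $(T,a)$ as above, $a_T$ is orthogonal to $C'$ with probability $2^{-m}$. We can therefore fix $C'$ so that this happens for fewer than $2^n$ pairs. Then, for every balanced $T$,
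$$\text{the pairing }(a,c)\mapsto\langle a_T,c\rangle\text{ on }C\times C'\text{ has rank at least }m-n.\tag{6}$$
In particular, $m-n\le\dim C'\le m$.

**The group** Index the $d=2^{p+1}n$ coordinates by $(i,u,e)\in[n]\times\mathbb F_2^p\times\mathbb F_2$. For $a\in C$, $c\in C'$ and $b\in\mathbb F_2^n$, define the permutation
$$g_{a,c,b}:(i,u,e)\mapsto(i,\ u+a_i,\ e+\langle c_i,u\rangle+b_i).$$
These compose by the rule
$$g_{a,c,b}\,g_{\tilde a,\tilde c,\tilde b}=g_{a+\tilde a,\ c+\tilde c,\ b+\tilde b+(\langle c_i,\tilde a_i\rangle)_i}.$$
Since $C\perp C'$, the elements with $|b|$ even form a group $G$. Its order is $|C||C'|2^{n-1}$, so
$$2^{rn}\le 2^{2m-1}\le|G|\le2^{2m+n-1}.$$

The group $B=\{g_{0,0,b}\}$ commutes with $G$ and acts as in Appendix A.2, with $V_i$ spanned by the coordinates $(i,\cdot,\cdot)$. The commutator of $g_{a,c,b}$ and $g_{\tilde a,\tilde c,\tilde b}$ is the element of $B$ with entries $\langle c_i,\tilde a_i\rangle+\langle\tilde c_i,a_i\rangle$.

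**Small networks miss the parity** Let $h$ be admissible of size $H\le|G|^{1/2-1/r}$. Since $(2r+1)(\frac12-\frac1r)<r-\frac32$ and $n\ge4$, we have $2H<2^{m-n}$.

Suppose that some $W_y$ contains a balanced $T\subseteq[n]$. Commutators of elements of $G_y$ lie in $G_y\cap B$, where $\chi_T$ is trivial. So the image of $G_y$ in $C\times C'$ is isotropic for the alternating form
$$\omega_T\big((a,c),(\tilde a,\tilde c)\big)=\langle\tilde a_T,c\rangle+\langle a_T,\tilde c\rangle.$$
By (6), this form has rank at least $2(m-n)$, so its isotropic subspaces have codimension at least $m-n$. Hence $[G:G_y]\ge2^{m-n}>2H$, contradicting Lemma 11(c).

Lemma 12 with $S=[n]$ now gives
$$\mathbb E_{b\in B}\big[(-1)^{|b|}h(bx)\big]=0\qquad\text{for every }x.\tag{7}$$

**The target and the domain** Let $w$ be the indicator vector of the coordinates with $e=1$, and define $f$ by (2). Then $\mathcal N=1$ and $C_f=\sqrt{d/2}$. Every $g_{a,0,0}$ fixes $w$, so the number of distinct units in (2) is at most
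$$|G|2^{-m}\le|G|^{1/2}2^{n/2}\le|G|^{1/2+1/r}.$$

Let $x^0$ equal $\frac12$ on the coordinates $(i,0,0)$ and zero elsewhere. Then $g_{a,c,b}x^0$ equals $\frac12$ on the coordinates $(i,a_i,b_i)$, so $\cos(2\pi\langle w,g_{a,c,b}x^0\rangle)=(-1)^{|b|}$. It follows that $f(bx^0)=(-1)^{|b|}$ for all $b\in B$.

The function $f^-(x)=\mathbb E_b[(-1)^{|b|}f(bx)]$ is therefore continuous and $G$-invariant, with $f^-(x^0)=1$. Put
$$\mathcal X=\{x\in(0,1)^d:|f^-(x)|>0.95\}.$$
This set is open, nonempty, and invariant under both $G$ and $B$. For $x\in\mathcal X$, Cauchy–Schwarz and (7) give
$$\mathbb E_b\,|f(bx)-h(bx)|^2\ge f^-(x)^2>0.9 .$$
Integrating over $\mathcal X$, and using that $B$ preserves Lebesgue measure on $\mathcal X$, completes the proof. ∎
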